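\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\re}{Re}

\title[Sharp Conditions for Consensus and Flocking with Memory]{Necessary and Sufficient Conditions for Consensus and Flocking in Multi-Agent Systems with Infinite Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{34D05, 34K25, 45J05, 45M05, 92D25.}
\keywords{Cucker--Smale model, Volterra memory, positive definite kernels, consensus, flocking.}

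\begin{document}

\begin{abstract}
We consider the four multi-agent models with infinite memory of Pignotti and Wang, who proved exponential consensus and flocking when every pair of agents is coupled by a smooth convex kernel obeying a differential inequality. We assume only that the kernels are symmetric, nonnegative and integrable, and that each one either vanishes or has a positive cosine transform. In this class we determine exactly when consensus, velocity alignment and flocking hold for all bounded continuous initial histories, and when they are exponential. For the Cucker--Smale model with memory, the velocities always align if and only if the memory graph is connected or the communication function is not integrable. In that case all solutions flock if and only if the kernels have finite first moments, and all flock exponentially if and only if the kernels have an exponential moment. On a connected memory graph, a subexponential rate of convergence holds if and only if the tails of the kernels decay at that rate. For the pure memory models, we show that the sign condition cannot be relaxed among non-increasing kernels of arbitrary strength. We also find all directed graphs on which every choice of kernels with positive cosine transforms yields consensus.
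\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Hegselmann--Krause model of opinion formation \cite{HK} and the Cucker--Smale model of flocking \cite{CS} describe agents that move their opinions, or their velocities, towards those of the others. When the interaction is instantaneous, its range decides the outcome. A Cucker--Smale system with a non-increasing communication function $\psi$ flocks for all initial data if $\int_0^\infty\psi=\infty$, and only for some data otherwise \cite{HL}.

Agents may also respond to what they have observed in the past. Pignotti and Wang \cite{PW} described this by a Volterra term acting on the whole history. For $N\ge2$ agents with states $z_i\in\R^n$, $i\in[N]:=\{1,\dots,N\}$, and memory kernels $g_{ik}$, put
\[
\mathcal M_i[z](t):=\sum_{k\ne i}\int_0^\infty g_{ik}(s)\bigl(z_k(t-s)-z_i(t-s)\bigr)\,ds .
\]
Their four models are the following.

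\smallskip
\noindent\textbf{Model I (first order, memory only):}
\begin{equation}\label{m1}
\dot x_i=\mathcal M_i[x].
\end{equation}
\noindent\textbf{Model II (first order, communication and memory):}
\begin{equation}\label{m2}
\dot x_i=\sum_{k}\psi(|x_i-x_k|)(x_k-x_i)+\mathcal M_i[x].
\end{equation}
\noindent\textbf{Model III (second order, memory only):}
\begin{equation}\label{m3}
\dot x_i=v_i,\qquad \dot v_i=\mathcal M_i[v].
\end{equation}
\noindent\textbf{Model IV (second order, communication and memory):}
\begin{equation}\label{m4}
\dot x_i=v_i,\qquad \dot v_i=\sum_{k}\psi(|x_i-x_k|)(v_k-v_i)+\mathcal M_i[v].
\end{equation}
The initial datum of Models I and II is a bounded continuous history $x^{in}$ on $(-\infty,0]$. That of Models III and IV is a position $x^0$ together with a bounded continuous velocity history $v^{in}$.

It is proved in \cite[Theorems 3.3--3.6]{PW} that all solutions reach consensus, or flock, exponentially fast, provided that the kernels are symmetric, non-increasing, of class $C^2$, vanish at infinity, and satisfy
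\begin{equation}\label{PWcond}
g_{ik}(0)>0,\qquad g_{ik}''+\delta g_{ik}'\ge0\qquad\text{for all }i\ne k\text{ and some }\delta>0 .
\end{equation}
The proof uses Dafermos' history variable \cite{Da} and a multiplier functional. Condition \eqref{PWcond} forces every pair of agents to interact through a convex, exponentially decaying kernel. It excludes sparse networks, power-law forgetting, and kernels such as $e^{-s^2}$ or $s^{-1/2}e^{-s}$. The extension to directed networks is posed as an open problem in \cite{PW}. Other Cucker--Smale models with distributed delay or memory are studied in \cite{HM,WW}, where sufficient conditions for flocking are given.

Much is known about linear autonomous Volterra equations. Integrability of the resolvent is characterized in \cite{GM}. The link between exponential stability and exponential moments of the kernel goes back to Murakami \cite{Mu}, see also \cite{AR04}, and subexponential rates are studied in \cite{AR02}. Abstract equations with one scalar kernel are treated in \cite{CMP,CDP,MM}; in particular, \cite{MM} obtains exponential and polynomial decay without differential inequalities. Our results for the linear Models I and III on undirected graphs are close to this theory. The main difficulty lies in Models II and IV. There the communication term is not small, it depends on the solution, and it degenerates if the group spreads out.

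In this paper we replace \eqref{PWcond} by conditions that are both necessary and sufficient. We work with symmetric, nonnegative, integrable kernels, each of which is zero or has a positive cosine transform. The nonzero kernels form the edges of the \emph{memory graph}. Four conditions then govern the dynamics:
\begin{itemize}
\item[(C)] the memory graph is connected;
\item[(F)] $\int_0^\infty\psi(r)\,dr=\infty$;
\item[(M)] $\int_0^\infty s\,g_{ik}(s)\,ds<\infty$ for all $i\ne k$;
\item[(E)] $\int_0^\infty e^{\delta s}g_{ik}(s)\,ds<\infty$ for all $i\ne k$ and some $\delta>0$.
\end{itemize}
Each entry of the following table is necessary and sufficient for the property to hold for all initial data.
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
Model & consensus or alignment & flocking & exponential consensus or flocking\\ \hline
I & (C) & & (C) and (E)\\
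II & always & & (E)\\
III & (C) & (C) and (M) & (C) and (E)\\
IV & (C) or (F) & [(C) or (F)] and (M) & [(C) or (F)] and (E)
\end{tabular}
\end{center}
Since \eqref{PWcond} implies (C) and (E), the last column contains the theorems of \cite{PW}. The table also shows that memory can work against flocking: one pair of agents with an infinite first moment destroys unconditional flocking, even when $\psi$ is constant. We further obtain sharp subexponential rates, in particular under (C), and we characterize the directed graphs on which the pure memory models converge for all choices of kernels in our class.

Under our assumptions the Dafermos energy need not be defined. We argue instead with the following tools.
\begin{enumerate}
\item[(i)] \textbf{Discounted energy inequality.} The positivity method for Volterra equations \cite{NS,GLS} and the resolvent theorem of \cite{GM} give an $L^2$ estimate that is uniform in the communication weights. Localizing it in time leads to a renewal inequality and to decay rates. Controlling the localization error by a commutator is an idea from proofs of Wiener-type lemmas \cite{Sj,SS}.
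\item[(ii)] \textbf{A maximum over partitions.} If the memory graph is disconnected, the past acts as a forcing that need not be square integrable, while the coupling between components may be arbitrarily weak. We bound the solution by a Lyapunov function defined as a maximum over partitions of the agents. This bound is an analogue, with memory, of the boundedness of products of affine projections \cite{Me}.
\item[(iii)] \textbf{From $L^2$ to $L^1$.} Restarting the equation at every time, in the spirit of Datko \cite{Dat}, turns the $L^2$ estimate into a weighted $L^1$ estimate under (M). This is what is needed to integrate $\psi$ along the diameter as in \cite{HL}.
\end{enumerate}

Section \ref{s:pre} fixes the assumptions and reduces the four models to one equation. Section \ref{s:main} states the results, and Section \ref{s:est} contains the a priori estimates. First-order and second-order systems are treated in Sections \ref{s:first} and \ref{s:second}. Section \ref{s:opt} concerns the sign condition and directed networks, and Section \ref{s:con} lists what remains open.

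\section{Preliminaries}\label{s:pre}

\noindent\textbf{Notation.} We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_p$ for $L^p$ norms in time, and
\[
X_{\max}(t):=\max_{i,k}|x_i(t)-x_k(t)|,\qquad V_{\max}(t):=\max_{i,k}|v_i(t)-v_k(t)| .
\]
The Laplace transform is $\hat g(z):=\int_0^\infty e^{-zs}g(s)\,ds$. Convolutions, with functions or with measures, are taken over $[0,t]$. We call $g\in L^1(\R_+)$ \emph{admissible} if $g\ge0$ and
\[
\re\hat g(\ii\omega)=\int_0^\infty g(s)\cos(\omega s)\,ds>0\qquad\text{for all }\omega\in\R .
\]
By Poisson's formula, we then have $\re\hat g(z)>0$ whenever $\re z\ge0$.

\begin{assumption}[Communication]\label{a:psi}
In Models II and IV, $\psi:\R_+\to(0,\infty)$ is Lipschitz continuous and non-increasing, as in \cite{PW}. In Models I and III we set $\psi\equiv0$.
\end{assumption}

\begin{assumption}[Memory]\label{a:g}
For $i\ne k$ we have $g_{ik}=g_{ki}$, and this kernel is either zero or admissible.
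\end{assumption}

We define the total kernel and its tail by
\[
\bar g:=\sum_{i\ne k}g_{ik},\qquad \Gamma(t):=\int_t^\infty\bar g(s)\,ds .
\]
Thus (M) means that $\Gamma\in L^1$, and (E) means that $\Gamma$ decays exponentially.

\begin{remark}
Every nonzero, integrable, convex $g\in C^1(0,\infty)$ is admissible. Indeed, $g(s)=\int(\sigma-s)_+\,dg'(\sigma)$, so for $\omega\ne0$ its cosine transform equals $\omega^{-2}\int(1-\cos\omega\sigma)\,dg'(\sigma)$. This is positive because the measure $dg'$ is nonzero and has no atoms. This covers \eqref{PWcond}, as well as $s^{-1/2}e^{-s}$, $(1-s)_+^2$ and $(1+s)^{-p}$ with $p>1$. The non-convex kernel $e^{-s^2}$ and the non-monotone kernel $e^{-s}(1+\cos s)$ are also admissible.
\end{remark}

\begin{definition}
A solution of Model I or II reaches \emph{consensus} if $X_{\max}(t)\to0$. A solution of Model III or IV \emph{aligns} if $V_{\max}(t)\to0$, and it \emph{flocks} if, in addition, $X_{\max}$ is bounded. Consensus and flocking are \emph{exponential} if $X_{\max}$, respectively $V_{\max}$, is $O(e^{-\gamma t})$ for some $\gamma>0$. A property holds \emph{unconditionally} if it holds for all initial data.
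\end{definition}

\begin{definition}
A \emph{subexponential rate} is a continuous function $\theta(t)=\mathbb P(Y_1>t)>0$, $t\ge0$, where $Y_1,Y_2,\dots$ are independent, identically distributed, positive random variables with $\mathbb P(Y_1+Y_2>t)\sim2\theta(t)$ as $t\to\infty$.
\end{definition}

Examples are $(1+t)^{-p}$ with $p>0$, and $e^{-t^\beta}$ with $0<\beta<1$. We use three standard facts \cite[Lemmas 1.3.5 and A3.15]{EKM}. First, $\theta(t-1)/\theta(t)\to1$, so that for each $\gamma>0$,
\begin{equation}\label{long}
\theta(s)\le C_\gamma e^{\gamma(t-s)/2}\theta(t),\qquad 0\le s\le t .
\end{equation}
Second, $\min\{1,c\theta\}$ is a subexponential rate for every $c\ge1$. Third, for each $\varepsilon>0$, Kesten's bound holds:
\begin{equation}\label{kesten}
\mathbb P(Y_1+\dots+Y_m>t)\le C_\varepsilon(1+\varepsilon)^m\theta(t),\qquad m\ge1,\ t\ge0 .
\end{equation}
By a \emph{decay property} we mean one of the following: tending to zero; decaying exponentially at some rate; being $O(\theta)$ for a given subexponential rate $\theta$.

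\begin{lemma}[Renewal inequality]\label{l:ren}
Let $\nu$ be a measure on $[0,\infty)$ of mass $q<1$, and let $b\ge0$ be bounded and measurable. Every locally bounded measurable $Z\ge0$ with $Z\le b+\nu*Z$ satisfies
\[
Z\le\rho:=\sum_{m\ge0}\nu^{*m}*b .
\]
If $b$ and $t\mapsto\nu((t,\infty))$ share a decay property, then $\rho$ has it too.
\end{lemma}

\begin{proof}
The bound follows by iteration, as $\nu^{*m}*Z(t)\le q^m\sup_{[0,t]}Z$. If $b\to0$, then $\rho\to0$ by dominated convergence. In the exponential case, take $\gamma>0$ so small that $b\le Ce^{-\gamma t}$ and $\int e^{\gamma s}d\nu<1$, and sum the geometric series.

In the last case we may assume $q>0$. After replacing $\theta$ by $\min\{1,c\theta\}$ with $c$ large, we have $\nu((t,\infty))\le q\theta(t)$ and $b\le C\theta$. The law $\nu/q$ is then stochastically dominated by that of $Y_1$, so
\[
\nu^{*m}*\theta(t)\le q^m\,\mathbb P(Y_1+\dots+Y_{m+1}>t).
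\]
We conclude by \eqref{kesten} with $q(1+\varepsilon)<1$.
\end{proof}

We now write the four models in a common form. Let $H:=\{\xi\in(\R^n)^N:\sum_i\xi_i=0\}$. For symmetric weights $b_{ik}$, the Laplacian $[L(b)\xi]_i:=\sum_{k\ne i}b_{ik}(\xi_i-\xi_k)$ is a symmetric operator on $H$, and
\[
\langle L(b)\xi,\zeta\rangle=\sum_{i<k}b_{ik}\langle\xi_i-\xi_k,\zeta_i-\zeta_k\rangle,\qquad \sum_{i<k}|\xi_i-\xi_k|^2=N|\xi|^2 .
\]
Put $G(s):=L(g(s))$, so that $|G|\le\bar g$. Let $P$ be the orthogonal projection on $H$ that averages over each connected component of the memory graph, and let $Q:=I-P$. Then $PG=GP=0$, and (C) holds if and only if $P=0$.

Given a solution, let $u(t)$, $t\in\R$, be the orthogonal projection onto $H$ of $x(t)$ in Models I and II, and of $v(t)$ in Models III and IV. The corresponding diameter lies between $|u|/\sqrt N$ and $\sqrt2\,|u|$. Splitting the memory integral at $s=t$ gives
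\begin{equation}\label{lin}
\dot u+A(t)u+G*u=f,\qquad t>0,
\end{equation}
where $A(t):=L(a(t))$, $a_{ik}(t):=\psi(|x_i(t)-x_k(t)|)$, and $f(t):=-\int_t^\infty G(s)u(t-s)\,ds$. With $U:=\sup_{s\le0}|u(s)|$, we have
\begin{equation}\label{data}
Pf=0,\qquad |u(0)|\le U,\qquad |f(t)|\le U\,\Gamma(t),
\end{equation}
and
\begin{equation}\label{Abound}
N\psi(X_{\max}(t))\,I\le A(t)\le N\psi(0)\,I .
\end{equation}

Finally, we recall the Grossman--Miller theorem \cite{GM}; see also \cite[Chapter 3]{GLS}.

\begin{lemma}\label{l:GM}
Let $B_0$ be a square matrix and let $B\in L^1(\R_+)$ be matrix valued. Suppose that $zI+B_0+\hat B(z)$ is invertible for $\re z\ge0$. Then the solution of $\dot r+B_0r+B*r=0$, $r(0)=I$, satisfies $r,\dot r\in L^1(\R_+)$. In particular, $r$ is bounded and tends to zero. The solution of $\dot y+B_0y+B*y=h$ is $y=r\,y(0)+r*h$.
\end{lemma}

\section{Description of Main Results}\label{s:main}

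Assumptions \ref{a:psi} and \ref{a:g} are in force, except in Subsection \ref{ss:opt}. Each model then has a unique global $C^1$ solution for every initial datum (Subsection \ref{ss:wp}). Below, $\theta$ is any subexponential rate.

\subsection{Consensus for First-Order Systems}

\begin{theorem}[Models I and II]\label{t:first}\leavevmode
\begin{enumerate}
\item[\rm(i)] Model II reaches consensus unconditionally. Model I does so if and only if {\rm(C)} holds.
\item[\rm(ii)] Consider Model II, or Model I under {\rm(C)}. Exponential consensus holds unconditionally if and only if {\rm(E)} holds. The estimate $X_{\max}=O(\theta)$ holds unconditionally if and only if $\Gamma=O(\theta)$.
\end{enumerate}
\end{theorem}

\subsection{Flocking for Second-Order Systems}
The following is our main result.

\begin{theorem}[Model IV]\label{t:four}\leavevmode
\begin{enumerate}
\item[\rm(i)] Model IV aligns unconditionally if and only if {\rm(C)} or {\rm(F)} holds.
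\item[\rm(ii)] It flocks unconditionally if and only if {\rm(M)} and at least one of {\rm(C)}, {\rm(F)} hold. In this case all relative positions $x_i-x_k$ converge.
\item[\rm(iii)] Exponential flocking holds unconditionally if and only if {\rm(E)} and at least one of {\rm(C)}, {\rm(F)} hold.
\item[\rm(iv)] Assume {\rm(C)}, or assume both {\rm(F)} and {\rm(M)}. Then $V_{\max}=O(\theta)$ holds unconditionally if and only if $\Gamma=O(\theta)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Model III]\label{t:three}
Model III aligns unconditionally if and only if {\rm(C)} holds. Under {\rm(C)}, flocking, exponential flocking and the estimate $V_{\max}=O(\theta)$ hold unconditionally if and only if {\rm(M)}, {\rm(E)} and $\Gamma=O(\theta)$ hold, respectively.
\end{theorem}

\begin{remark}
Under (C), the proof gives $V_{\max}(t)\le\rho(t)\sup_{s\le0}V_{\max}(s)$, where $\rho$ has every decay property of $\Gamma$ and depends only on $N$, $\psi(0)$ and the kernels. For example, let $g_{ik}(s)=(1+s)^{-p}$, $p>1$, on the edges of a connected graph. Then $V_{\max}(t)=O(t^{1-p})$, the exponent is optimal, and flocking is unconditional exactly when $p>2$, whatever $\psi$ is.
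\end{remark}

\subsection{Optimality of the Assumptions}\label{ss:opt}
The next two theorems concern Model I. They apply equally to the velocities of Model III, which solve the same equation. Among non-increasing kernels, admissibility is exactly what makes consensus independent of the coupling strength.

\begin{theorem}\label{t:adm}
Let $g\ge0$ be non-increasing, integrable and nonzero. Model I with $g_{ik}=cg$ for all $i\ne k$ reaches consensus unconditionally for every $c>0$ if and only if $g$ is admissible.
\end{theorem}

Now drop the symmetry of the kernels, and draw an arc $i\to k$ when $g_{ik}\ne0$. We call a directed graph on $[N]$ \emph{hierarchical} if the agents can be numbered so that:
\begin{itemize}
\item every $i\ge2$ has at least one outgoing arc, and all its arcs go to agents $k<i$;
\item agent $1$ has no outgoing arc, except possibly $1\to2$.
\end{itemize}

\begin{theorem}[Directed memory]\label{t:dir}
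For a directed graph $\mathcal D$ on $[N]$ without loops, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] $\mathcal D$ is hierarchical.
\item[\rm(b)] Model I reaches consensus unconditionally for all admissible kernels on the arcs of $\mathcal D$.
\item[\rm(c)] It does so for all kernels $c_{ik}e^{-\delta_{ik}s}$, with $c_{ik},\delta_{ik}>0$, on the arcs of $\mathcal D$.
\end{enumerate}
On a hierarchical graph with admissible kernels, consensus in Model I is exponential under {\rm(E)}, and Model III flocks unconditionally under {\rm(M)}.
\end{theorem}

Thus the pure memory theorems of \cite{PW} do not extend to any strongly connected directed graph with $N\ge3$, even for exponential kernels. The destabilizing role of directed cycles is familiar from sign stability of matrices \cite{QR} and from networks of double integrators; see, e.g., \cite{Ju}.

\section{Global Well-Posedness and A Priori Estimates}\label{s:est}

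\subsection{Well-posedness}\label{ss:wp}
The argument of \cite[Section 4]{PW} needs only integrability of the kernels. Indeed, the contribution of the initial history is bounded and continuous in $t$. After one integration in time, each model is a Volterra integral equation with a bounded kernel and a locally Lipschitz nonlinearity of linear growth. The contraction principle and Gr\"onwall's inequality give a unique global continuous solution, and the equation shows that it is $C^1$ on $[0,\infty)$.

\subsection{Energy inequalities}
In Lemmas \ref{l:en}--\ref{l:L1} we regard \eqref{lin} as a linear equation on $H$. The weights $a_{ik}=a_{ki}$ are arbitrary measurable functions with values in $[0,\psi(0)]$, the forcing $f$ is locally bounded, and solutions are locally Lipschitz. The constants $K,K_0,K_1,\dots$ depend only on $N$, $\psi(0)$ and the kernels. In particular, the estimates can be applied from any initial time.

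\begin{lemma}\label{l:en}
There is $K\ge1$ such that, for all $t\ge0$,
\begin{equation}\label{en}
|u(t)|^2+\frac1K\int_0^t\bigl(\langle Au,u\rangle+|Qu|^2\bigr)
\le K\Bigl(|u(0)|^2+\int_0^t|Qf|^2\Bigr)+2\int_0^t\langle Pf,Pu\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Put $w:=Qu$ and $J:=\int_0^t\langle Au,u\rangle$. Norms are taken over $(0,t)$. If $\tilde u$ is the Fourier transform of $u\mathbf 1_{[0,t]}$, Plancherel's theorem gives
\[
\int_0^t\langle G*u,u\rangle=\frac1{2\pi}\sum_{i<k}\int_\R\re\hat g_{ik}(\ii\omega)\,|\tilde u_i(\omega)-\tilde u_k(\omega)|^2\,d\omega\ge0 .
\]
Multiplying \eqref{lin} by $u$ and integrating, we get
\begin{equation}\label{en1}
|u(t)|^2+2J\le|u(0)|^2+2\|Qf\|_2\|w\|_2+2\int_0^t\langle Pf,Pu\rangle .
\end{equation}

A nonzero vector $\xi$ in the complexification of $QH$ satisfies $\xi_i\ne\xi_k$ on some edge of the memory graph. Hence, for $\re z\ge0$,
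\[
\re\langle(zI+\hat G(z))\xi,\xi\rangle\ge\sum_{i<k}\re\hat g_{ik}(z)\,|\xi_i-\xi_k|^2>0 .
\]
So Lemma \ref{l:GM} applies on $QH$ to the equation $\dot w+G*w=Q(f-Au)$. It gives $w=r\,w(0)+r*Q(f-Au)$ with $r\in L^1\cap L^2$. Since $|Au|^2\le N\psi(0)\langle Au,u\rangle$, Young's inequality yields
\begin{equation}\label{en2}
\|w\|_2^2\le K_0\bigl(|u(0)|^2+\|Qf\|_2^2+J\bigr)
\end{equation}
for some $K_0\ge1$. Divide \eqref{en2} by $K_0$, add it to \eqref{en1}, and use $2\|Qf\|_2\|w\|_2\le\|w\|_2^2/(2K_0)+2K_0\|Qf\|_2^2$. This proves \eqref{en} with $K=2K_0+1$.
\end{proof}

For $\gamma>0$ we introduce a discounted norm and a measure on $[0,\infty)$:
\[
y^\sharp(t):=\Bigl(\int_0^te^{-2\gamma(t-s)}|y(s)|^2\,ds\Bigr)^{1/2},\qquad
\nu_\gamma:=\gamma\delta_0+(1-e^{-\gamma s})\,\bar g(s)\,ds .
\]
The mass $\eta_\gamma$ of $\nu_\gamma$ tends to $0$ as $\gamma\to0$, by dominated convergence. Moreover, $\nu_\gamma((t,\infty))\le\Gamma(t)$.

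\begin{lemma}\label{l:disc}
If $Pf=0$, then for all $\gamma>0$ and $t\ge0$,
\begin{multline}\label{disc}
|u(t)|^2+\frac1K\int_0^te^{-2\gamma(t-s)}\bigl(\langle Au,u\rangle+|Qu|^2\bigr)\,ds\\
\le K\Bigl(e^{-\gamma t}|u(0)|+f^\sharp(t)+\nu_\gamma*(Qu)^\sharp(t)\Bigr)^2+2\gamma\,(Pu)^\sharp(t)^2 .
\end{multline}
\end{lemma}

\begin{proof}
Fix $t$. The function $y(s):=e^{-\gamma(t-s)}u(s)$ solves \eqref{lin} with the forcing
\[
h(s):=e^{-\gamma(t-s)}\Bigl(f(s)+\gamma u(s)-\int_0^s(1-e^{-\gamma\sigma})\,G(\sigma)\,Qu(s-\sigma)\,d\sigma\Bigr).
\]
We have $Ph=\gamma Py$. For $\sigma\le t$, the norm of $s\mapsto e^{-\gamma(t-s)}Qu(s-\sigma)$ in $L^2(\sigma,t)$ is $(Qu)^\sharp(t-\sigma)$. Minkowski's inequality therefore gives $\|Qh\|_{L^2(0,t)}\le f^\sharp(t)+\nu_\gamma*(Qu)^\sharp(t)$. Now apply Lemma \ref{l:en} to $y$.
\end{proof}

\subsection{Decay under a coercivity condition}
We shall use the condition
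\begin{equation}\label{coer}
\langle A(t)\xi,\xi\rangle+|Q\xi|^2\ge\alpha(t)|\xi|^2,\qquad \xi\in H,\ t\ge0 .
\end{equation}
Under (C) it holds with $\alpha\equiv1$. Along a solution of Model II or IV it holds, by \eqref{Abound}, whenever $\alpha(t)\le N\psi(X_{\max}(t))$.

\begin{lemma}\label{l:rate}
Assume \eqref{data}, and \eqref{coer} with a constant $\alpha\in(0,1]$. Then $|u(t)|\le U\rho(t)$, where $\rho$ has every decay property of $\Gamma$ and depends only on $\alpha$, $N$, $\psi(0)$ and the kernels. In particular, $u(t)\to0$.
\end{lemma}

\begin{proof}
Put $\kappa:=2K/\sqrt\alpha$, and fix $\gamma\le\alpha/(4K)$ with $\kappa\eta_\gamma\le1/2$. The left side of \eqref{disc} is at least $|u|^2+\frac\alpha K(u^\sharp)^2$, and the last term on the right is at most $\frac{\alpha}{2K}(u^\sharp)^2$. The function $Z:=|u|+u^\sharp$ satisfies $Z^2\le\frac{4K}\alpha\bigl(|u|^2+\frac\alpha{2K}(u^\sharp)^2\bigr)$. Hence
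\[
Z\le Ub+\kappa\,\nu_\gamma*Z,\qquad b(t):=\kappa\bigl(e^{-\gamma t}+\Gamma^\sharp(t)\bigr).
\]
The function $b$ is bounded and has every decay property of $\Gamma$; for a subexponential rate this follows from \eqref{long}. The same is true of the tail of $\kappa\nu_\gamma$. Lemma \ref{l:ren} completes the proof.
\end{proof}

\subsection{A uniform bound without coercivity}

\begin{lemma}\label{l:bd}
If $Pf=0$, then $\sup_{t\ge0}|u(t)|\le K_1\bigl(|u(0)|+\|f\|_\infty\bigr)$.
\end{lemma}

\begin{proof}
By linearity we may assume $|u(0)|+\|f\|_\infty\le1$. Put $\Lambda:=4N+1$, and fix $\gamma\in(0,1]$ so small that $\eta:=\eta_\gamma$ satisfies $8K^2\Lambda^N\eta^2\le1$. Let $T>0$ and $M:=\max_{[0,T]}|u|$. All estimates below are on $[0,T]$.

\smallskip\noindent\textit{Step 1: Comparison with a running average.}
The function $e:=2\gamma\,((Pu)^\sharp)^2$ satisfies
\[
e(0)=0,\qquad e\le M^2,\qquad \dot e=2\gamma\bigl(|Pu|^2-e\bigr).
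\]
Let $B:=\max_{[0,T]}(Qu)^\sharp$. Since $e^{-\gamma t}|u(0)|+f^\sharp(t)\le\gamma^{-1/2}$, inequality \eqref{disc} gives
\[
|u|^2+\frac1K\bigl((Qu)^\sharp\bigr)^2\le e+\frac{2K}\gamma+2K\eta^2B^2 .
\]
As $4K^2\eta^2\le1$, this first yields $B^2\le2K(M^2+2K/\gamma)$, and then
\begin{equation}\label{avg}
|u|^2\le e+d,\qquad d:=\frac{4K}\gamma+4K^2\eta^2M^2 .
\end{equation}

\smallskip\noindent\textit{Step 2: A Lyapunov function.}
Let $\cP$ range over the partitions of $[N]$ whose blocks are unions of components of the memory graph. Let $P_\cP$ be the orthogonal projection that averages over each block. Then $P_\cP Q=0$, and $P_\cP=P$ for the finest such partition. Define
\[
c_\cP:=\Lambda^{N-\#\cP}d,\qquad E_\cP:=|P_\cP u|^2+c_\cP,\qquad \mathcal E:=\max\bigl\{e,\ \max_\cP E_\cP\bigr\}.
\]
We claim that $\mathcal E$ is non-increasing. It is Lipschitz, and at almost every time its derivative equals that of any function attaining the maximum. If $\mathcal E=e$, then $e\ge|Pu|^2$, so $\dot e\le0$.

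Suppose instead that $\mathcal E=E_\cP$, and put $\bar u:=P_\cP u$. By \eqref{avg} and $e\le E_\cP$,
\[
|u-\bar u|^2=|u|^2-|\bar u|^2\le c_\cP+d\le2c_\cP .
\]
Let $i$ and $k$ lie in different blocks $S$ and $S'$, and let $\cP'$ be obtained by merging these blocks. From $E_{\cP'}\le E_\cP$ we get
\[
4Nc_\cP=c_{\cP'}-c_\cP\le|\bar u|^2-|P_{\cP'}u|^2=\frac{\#S\,\#S'}{\#S+\#S'}\,|\bar u_i-\bar u_k|^2\le N|\bar u_i-\bar u_k|^2 .
\]
Therefore
\[
|(u_i-u_k)-(\bar u_i-\bar u_k)|^2\le2|u-\bar u|^2\le4c_\cP\le|\bar u_i-\bar u_k|^2,
\]
which implies $\langle u_i-u_k,\bar u_i-\bar u_k\rangle\ge0$. If $i$ and $k$ lie in the same block, this product is zero. Since $P_\cP$ annihilates $f$ and $G*u$,
\[
\dot E_\cP=-2\langle Au,\bar u\rangle=-2\sum_{i<k}a_{ik}\langle u_i-u_k,\bar u_i-\bar u_k\rangle\le0 .
\]
This proves the claim.

\smallskip\noindent\textit{Step 3: Absorption.}
By \eqref{avg}, Step 2 and the choice of $\gamma$,
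\[
M^2\le\mathcal E(0)+d\le1+\Lambda^Nd\le1+\frac{4K\Lambda^N}\gamma+\frac{M^2}2 .
\]
Thus $M^2\le2+8K\Lambda^N/\gamma$ for every $T$.
\end{proof}

\subsection{Integrability}

\begin{lemma}\label{l:L1}
Assume {\rm(M)}, and \eqref{coer} with $\alpha$ positive and non-increasing. Then
\[
\int_0^\infty\alpha(t)|u(t)|\,dt\le K_2\bigl(|u(0)|+\|f\|_1\bigr),\qquad K_2:=4K^2(1+\|\Gamma\|_1).
\]
\end{lemma}

\begin{proof}
Let $R(t,\sigma)$, $t\ge\sigma$, solve
\[
\partial_tR(t,\sigma)+A(t)R(t,\sigma)+\int_\sigma^tG(t-s)R(s,\sigma)\,ds=0,\qquad R(\sigma,\sigma)=I .
\]
By Fubini's theorem and uniqueness, $u(t)=R(t,0)u(0)+\int_0^tR(t,\sigma)f(\sigma)\,d\sigma$. The hypotheses are preserved by forward time shifts, so it suffices to treat $f=0$. Lemma \ref{l:en} gives
\begin{equation}\label{RL2}
\int_\sigma^\infty\alpha(t)|R(t,\sigma)\xi|^2\,dt\le K^2|\xi|^2 .
\end{equation}

Put $S(\tau):=(\int_\tau^\infty\alpha|u|^2)^{1/2}$. On $[\tau,\infty)$, the function $u$ solves the equation with initial time $\tau$ and forcing $f_\tau(t):=-\int_0^\tau G(t-s)u(s)\,ds$. This forcing satisfies $\int_\tau^\infty|f_\tau|\le(\Gamma*|u|)(\tau)$. The representation formula, \eqref{RL2} and Minkowski's inequality give
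\[
S(\tau)\le K\bigl(|u(\tau)|+(\Gamma*|u|)(\tau)\bigr).
\]
Fix $T>0$ and let $J:=\int_0^T\alpha|u|<\infty$. Since $\alpha$ is non-increasing, $\alpha\,(\Gamma*|u|)\le\Gamma*(\alpha|u|)$. Hence
\begin{equation}\label{aS}
\int_0^T\alpha S\le\kappa J,\qquad \kappa:=K(1+\|\Gamma\|_1).
\end{equation}

Let $\ell:=4\kappa^2$. Choose $0=t_0<\dots<t_m\le t_{m+1}=T$ such that $\int_{t_j}^{t_{j+1}}\alpha$ equals $\ell$ for $j<m$ and is at most $\ell$ for $j=m$. The Cauchy--Schwarz inequality gives $\int_{t_j}^{t_{j+1}}\alpha|u|\le\sqrt\ell\,S(t_j)$. As $S$ is non-increasing, $\ell S(t_j)\le\int_{t_{j-1}}^{t_j}\alpha S$ for $1\le j\le m$. Summing over $j$ and using \eqref{aS}, we find
\[
J\le\sqrt\ell\,S(0)+\frac1{\sqrt\ell}\int_0^T\alpha S\le2\kappa K|u(0)|+\frac J2 .
\]
So $J\le4\kappa K|u(0)|$, and we let $T\to\infty$.
\end{proof}

\subsection{A converse estimate}
We return to the four models. Suppose that the history ($x^{in}$ or $v^{in}$) is a constant $\xi\in H$ with pairwise distinct entries. Then
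\begin{equation}\label{flow}
-\langle f(t),\xi\rangle=\sum_{i<k}|\xi_i-\xi_k|^2\int_t^\infty g_{ik}\ge c\,\Gamma(t),\qquad c:=\tfrac12\min_{i\ne k}|\xi_i-\xi_k|^2>0 .
\end{equation}

\begin{lemma}\label{l:conv}
For such a history, $\Gamma$ has every decay property of $|u|$.
\end{lemma}

\begin{proof}
We may assume that $u(t)\to0$. Put $\mu(t):=\sup_{s\ge\max\{t,0\}}|u(s)|$ for $t\in\R$. For $t\ge1$, integrate \eqref{lin} over $[t-1,t]$ and use \eqref{flow}:
\[
c\,\Gamma(t)\le|\xi|\Bigl((2+N\psi(0))\,\mu(t-1)+\int_0^t\bar g(s)\,\mu(t-1-s)\,ds\Bigr).
\]
Let $\phi(t):=C\mu(t-1)$. On $[0,1]$ we have $\phi\ge C|\xi|$. So for $C$ large enough,
\begin{equation}\label{conv1}
\Gamma(t)\le\phi(t)+(\bar g*\phi)(t),\qquad t\ge0 .
\end{equation}
The function $\phi$ is continuous, non-increasing, and has every decay property of $|u|$. Write $\phi(t)=\pi((t,\infty))$, where $\pi$ is a measure on $(0,\infty)$ of mass $\phi(0)$. By Fubini's theorem,
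\[
(\bar g*\phi)(t)=\int\bigl[\Gamma((t-\sigma)_+)-\Gamma(t)\bigr]\,\pi(d\sigma)=(\pi*\Gamma)(t)+\Gamma(0)\phi(t)-\phi(0)\Gamma(t).
\]
Thus \eqref{conv1} becomes
\[
\Gamma\le\frac{1+\Gamma(0)}{1+\phi(0)}\,\phi+\frac{\pi}{1+\phi(0)}*\Gamma .
\]
The measure on the right has mass less than $1$, so Lemma \ref{l:ren} applies.
\end{proof}

\section{Consensus for First-Order Systems}\label{s:first}

\begin{proof}[Proof of Theorem \ref{t:first}]
Under (C), condition \eqref{coer} holds with $\alpha=1$. For Model II on an arbitrary memory graph, Lemma \ref{l:bd} and \eqref{data} give
\[
X_{\max}(t)\le X_*:=\sqrt2\,K_1U\,(1+\Gamma(0)),\qquad t\ge0 .
\]
Hence \eqref{coer} holds with $\alpha=\min\{1,N\psi(X_*)\}>0$. In both cases, Lemma \ref{l:rate} shows that $X_{\max}$ has every decay property of $\Gamma$. This proves all the sufficiency statements.

If (C) fails, choose a time-independent history that is constant on each component but is not a consensus. It is a stationary solution of Model I, so (C) is necessary in (i). The necessity statements in (ii) follow from Lemma \ref{l:conv}.
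\end{proof}

\section{Flocking for Second-Order Systems}\label{s:second}

\begin{proof}[Proof of Theorem \ref{t:four}]
Steps 1--3 prove sufficiency, and Steps 4 and 5 prove necessity.

\smallskip\noindent\textit{Step 1: The case {\rm(C)}.}
By Lemma \ref{l:rate} with $\alpha=1$, the diameter $V_{\max}$ has every decay property of $\Gamma$. If (M) also holds, then $f\in L^1$ by \eqref{data}, and Lemma \ref{l:L1} gives $V_{\max}\in L^1$. So the relative positions converge and the solution flocks. Since (E) implies (M), this settles sufficiency in (i)--(iv) under (C).

\smallskip\noindent\textit{Step 2: Flocking under {\rm(F)} and {\rm(M)}.}
Put $Y(t):=X_{\max}(0)+\int_0^tV_{\max}$, so that $X_{\max}\le Y$. Condition \eqref{coer} holds with $\alpha:=N\psi(Y)$, which is positive and non-increasing. By Lemma \ref{l:L1} and \eqref{data},
\[
\int_{X_{\max}(0)}^{Y(t)}\psi(r)\,dr=\int_0^t\psi(Y)\,V_{\max}\le\frac{\sqrt2}N\int_0^\infty\alpha|u|\le\frac{\sqrt2}N\,K_2U\,(1+\|\Gamma\|_1).
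\]
By (F), the function $Y$ is bounded. Thus $V_{\max}\in L^1$, the relative positions converge, and \eqref{coer} holds with a positive constant. Lemma \ref{l:rate} now shows that $V_{\max}$ has every decay property of $\Gamma$. This completes sufficiency in (ii)--(iv).

\smallskip\noindent\textit{Step 3: Alignment under {\rm(F)} alone.}
By Lemma \ref{l:bd}, $V_{\max}\le V_*$ for some $V_*>0$. So \eqref{coer} holds with $\alpha(t):=N\psi(X_{\max}(0)+V_*t)$, and $\int_0^\infty\alpha=\infty$ by (F).

Fix $\tau>0$. Keeping the coefficient $A(t)$ of the given solution, let $y$ solve \eqref{lin} with $y(0)=u(0)$ and forcing $f\mathbf 1_{[0,\tau]}$. Lemma \ref{l:bd}, applied to $u-y$, gives
\begin{equation}\label{split}
\sup_{t\ge0}|u(t)-y(t)|\le K_1U\,\Gamma(\tau).
\end{equation}
By Lemma \ref{l:en}, $y$ is bounded and $\int_0^\infty(\alpha|y|^2+|Qy|^2)<\infty$. The equation shows that $\dot y$ is bounded. It follows that $Qy(t)\to0$, and that $y(t_j)\to0$ along some sequence $t_j\to\infty$.

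For $t_j>\tau$, the function $y$ solves the equation with initial time $t_j$ and forcing $h_j(t):=-\int_0^{t_j}G(t-s)\,Qy(s)\,ds$. We have $Ph_j=0$ and
\[
\sup_{t\ge t_j}|h_j(t)|\le\Gamma(t_j/2)\,\|y\|_\infty+\Gamma(0)\sup_{s\ge t_j/2}|Qy(s)|\longrightarrow0 .
\]
Lemma \ref{l:bd} then gives $\sup_{t\ge t_j}|y(t)|\to0$. By \eqref{split}, $\limsup_{t\to\infty}|u(t)|\le K_1U\Gamma(\tau)$. Letting $\tau\to\infty$ proves alignment.

\smallskip\noindent\textit{Step 4: Necessity of {\rm(C)} or {\rm(F)}.}
Data lying on a line through the origin remain on it, so it suffices to give counterexamples with $n=1$. Take $x^0=0$ and $v^{in}\equiv\xi\in H$. Then $u=v$ and $x(t)\in H$. Let $\Psi(r):=\int_0^r\psi(|s|)\,ds$, an odd function. In one dimension the communication term is an exact time derivative, and integrating \eqref{lin} gives
\begin{equation}\label{cons}
v_i(t)-\xi_i+\sum_k\Psi\bigl(x_i(t)-x_k(t)\bigr)+[G*x]_i(t)=\int_0^tf_i(s)\,ds .
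\end{equation}
Suppose that both (C) and (F) fail, and let $S\ne[N]$ be a component of the memory graph. The sums of $[G*x]_i$ and of $f_i$ over $i\in S$ vanish. Hence
\[
\sum_{i\in S}v_i(t)\ge\sum_{i\in S}\xi_i-N^2\int_0^\infty\psi .
\]
For a suitable $\xi\in H$ the right side is positive. Then $v(t)\not\to0$, and the solution does not align.

\smallskip\noindent\textit{Step 5: Necessity of the conditions on the kernels.}
Take the data of Step 4, with the $\xi_i$ pairwise distinct. If the solution flocks, then $x$ and $v$ are bounded, and so is the left side of \eqref{cons}. On the other hand, \eqref{flow} gives $-\langle\int_0^tf,\xi\rangle\ge c\int_0^t\Gamma$. Thus $\Gamma\in L^1$, which is (M). Finally, by Lemma \ref{l:conv}, exponential decay of $V_{\max}$ implies (E), and $V_{\max}=O(\theta)$ implies $\Gamma=O(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:three}]
Steps 1, 4 and 5 above do not use the positivity of $\psi$. They apply with $\psi\equiv0$, for which (F) fails.
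\end{proof}

\section{The Sign Condition and Directed Networks}\label{s:opt}

\begin{proof}[Proof of Theorem \ref{t:adm}]
Sufficiency follows from Theorem \ref{t:first}. Suppose that $g$ is not admissible. Since $\hat g(0)>0$, the function $\re\hat g(\ii\omega)$ has a smallest positive zero $\omega_0$. Write $g(s)=\pi((s,\infty))$ almost everywhere, with a measure $\pi$ on $(0,\infty)$ that has a finite first moment. For $\omega>0$,
\[
\hat g(\ii\omega)=\frac1\omega\int\sin(\omega\sigma)\,\pi(d\sigma)-\frac\ii\omega\int\bigl(1-\cos(\omega\sigma)\bigr)\,\pi(d\sigma).
\]
If the second integral vanished at $\omega_0$, then $\pi$ would be concentrated on the multiples of $2\pi/\omega_0$, and $\omega_0/2$ would be a smaller zero. So $\hat g(\ii\omega_0)=-\ii\beta$ with $\beta>0$. For $c:=\omega_0/(N\beta)$ we have $\ii\omega_0+cN\hat g(\ii\omega_0)=0$. Hence $x(t)=\cos(\omega_0t)\,\xi$, with $\xi\in H\setminus\{0\}$, is a periodic solution of Model I.
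\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dir}]
\textit{{\rm(a)} implies {\rm(b)}.}
In a hierarchical numbering, put $y_i:=x_i-x_1$. For $i\ge2$,
\[
\dot y_i(t)=\sum_{k<i}\int_0^\infty g_{ik}(s)(y_k-y_i)(t-s)\,ds-\int_0^\infty g_{12}(s)\,y_2(t-s)\,ds .
\]
So $y=(y_2,\dots,y_N)$ solves $\dot y+B*y=h$, where $|B|\le C\bar g$ and $|h|\le C\Gamma$. The kernel $B$ is lower triangular. Its diagonal entries are $g_{12}+g_{21}$ and $\sum_{k<i}g_{ik}$ for $i\ge3$, which are all admissible. Hence $zI+\hat B(z)$ is invertible for $\re z\ge0$. Lemma \ref{l:GM} gives $y=r\,y(0)+r*h\to0$.

Under (M) we also get $y\in L^1$. Applied to the velocities, this proves flocking for Model III. Under (E), the function $\hat B$ is bounded and continuous on a half-plane $\re z\ge-\delta$. So $zI+\hat B(z)$ is invertible for $\re z\ge-\gamma$, with $\gamma>0$ small. Applying Lemma \ref{l:GM} to $e^{\gamma t}y$, with $B_0=-\gamma I$ and kernel $e^{\gamma s}B(s)$, shows that $e^{\gamma t}y$ is bounded.

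\smallskip
Since exponential kernels are admissible, (b) implies (c).

\smallskip
\textit{{\rm(c)} implies {\rm(a)}.}
We may take $n=1$. Define $L$ by the same formula for non-symmetric weights, and put $\Delta(z):=\det\bigl(zI+L(\hat g(z))\bigr)$. Suppose that $\Delta(z)=0$ with $\re z>0$. A null vector $\zeta\in\mathbb C^N$ is not constant, because $z\ne0$. The real and imaginary parts of $e^{zt}\zeta$ are solutions with bounded histories, and at least one of them does not reach consensus. So (c) excludes such zeros.

The transforms $c/(z+\delta)$ approximate each of the functions $0$, $1$ and $1/z$ locally uniformly in $\re z>0$. Indeed, take $(c,\delta)=(\varepsilon,1)$, $(1/\varepsilon,1/\varepsilon)$ or $(1,\varepsilon)$, and let $\varepsilon\to0$. By Hurwitz's theorem, $\Delta$ still has no zero in $\re z>0$ if each arc is assigned one of these three functions, unless $\Delta\equiv0$. This has two consequences.

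First, $\mathcal D$ has no directed cycle of length $m\ge3$. Otherwise, assign $1/z$ to the arcs of the cycle and $0$ to all others. Then
\[
\Delta(z)=z^{N-2m}\prod_{j=0}^{m-1}\bigl(z^2+1-e^{2\pi\ii j/m}\bigr).
\]
The number $e^{2\pi\ii/m}-1$ is not real, so one of its square roots has positive real part.

Second, no arc leaves a cycle of length $2$. Otherwise there are arcs $i\to k$, $k\to i$ and $i\to l$, with $i,k,l$ distinct. Assign to them $1$, $1/z$ and $1/z$, in this order, and $0$ to all others. Then
\[
\Delta(z)=z^{N-2}\Bigl[\Bigl(z+1+\frac1z\Bigr)\Bigl(z+\frac1z\Bigr)-\frac1z\Bigr]=z^{N-4}\,(z^4+z^3+2z^2+1).
\]
The roots of the quartic have sum $-1$, and their reciprocals have sum $0$. If all roots had nonpositive real part, the second fact would make them purely imaginary, contradicting the first.

Call a set of agents a \emph{root} if it is a cycle of length $2$ or a single agent without outgoing arcs. No arc leaves a root, so distinct roots are disjoint. Following arcs from any agent leads to a root. There cannot be two roots, since they would stay forever at different values if given different constant histories. If the unique root is a cycle, label its agents $1$ and $2$ and delete the arc $1\to2$. In either case we obtain an acyclic graph in which exactly one agent has no outgoing arc. A topological ordering that starts with the root is a hierarchical numbering of $\mathcal D$.
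\end{proof}

\section{Conclusion}\label{s:con}

For symmetric kernels that are zero or admissible, unconditional consensus, alignment and flocking in Models I--IV, together with their exponential versions, are decided by the four conditions (C), (F), (M) and (E). Connectivity of the memory graph, or a long range of communication, produces alignment. The tails of the kernels then decide whether the group stays together and whether it converges exponentially.

Three questions are not settled here. If (F) holds while (C) and (M) both fail, we prove that Model IV aligns but give no rate. For directed memory we treat only Models I and III. Finally, our constants depend on $N$, so the estimates do not by themselves pass to a mean-field limit.

\begin{thebibliography}{99}

\bibitem{AR02} J.~A.~D.~Appleby and D.~W.~Reynolds, ``Subexponential solutions of linear integro-differential equations and transient renewal equations'', \textit{Proc. Roy. Soc. Edinburgh Sect. A}, 132 (2002), 521--543.

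\bibitem{AR04} J.~A.~D.~Appleby and D.~W.~Reynolds, ``On necessary and sufficient conditions for exponential stability in linear Volterra integro-differential equations'', \textit{J. Integral Equations Appl.}, 16 (2004), 221--240.

\bibitem{CMP} V.~V.~Chepyzhov, E.~Mainini, and V.~Pata, ``Stability of abstract linear semigroups arising from heat conduction with memory'', \textit{Asymptot. Anal.}, 50 (2006), 269--291.

\bibitem{CDP} M.~Conti, F.~Dell'Oro, and V.~Pata, ``Exponential decay of a first order linear Volterra equation'', \textit{Math. Eng.}, 2 (2020), 459--471.

\bibitem{CS} F.~Cucker and S.~Smale, ``Emergent behavior in flocks'', \textit{IEEE Trans. Automat. Control}, 52 (2007), 852--862.

\bibitem{Da} C.~M.~Dafermos, ``Asymptotic stability in viscoelasticity'', \textit{Arch. Ration. Mech. Anal.}, 37 (1970), 297--308.

\bibitem{Dat} R.~Datko, ``Uniform asymptotic stability of evolutionary processes in a Banach space'', \textit{SIAM J. Math. Anal.}, 3 (1972), 428--445.

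\bibitem{EKM} P.~Embrechts, C.~Kl\"uppelberg, and T.~Mikosch, \textit{Modelling Extremal Events for Insurance and Finance}, Springer, Berlin, 1997.

\bibitem{GLS} G.~Gripenberg, S.-O.~Londen, and O.~Staffans, \textit{Volterra Integral and Functional Equations}, Cambridge University Press, Cambridge, 1990.

\bibitem{GM} S.~I.~Grossman and R.~K.~Miller, ``Nonlinear Volterra integrodifferential systems with $L^1$-kernels'', \textit{J. Differential Equations}, 13 (1973), 551--566.

\bibitem{HL} S.-Y.~Ha and J.-G.~Liu, ``A simple proof of the Cucker--Smale flocking dynamics and mean-field limit'', \textit{Commun. Math. Sci.}, 7 (2009), 297--325.

\bibitem{HM} J.~Haskovec and I.~Markou, ``Exponential asymptotic flocking in the Cucker--Smale model with distributed reaction delays'', \textit{Math. Biosci. Eng.}, 17 (2020), 5651--5671.

\bibitem{HK} R.~Hegselmann and U.~Krause, ``Opinion dynamics and bounded confidence: models, analysis and simulation'', \textit{J. Artif. Soc. Soc. Simul.}, 5 (2002), no.~3.

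\bibitem{Ju} I.~A.~Junussov, ``Static consensus in passifiable linear networks'', arXiv:1402.7274 (2014).

\bibitem{MM} E.~Mainini and G.~Mola, ``Exponential and polynomial decay for first order linear Volterra evolution equations'', \textit{Quart. Appl. Math.}, 67 (2009), 93--111.

\bibitem{Me} R.~Meshulam, ``On products of contractions'', \textit{Discrete Math.}, 154 (1996), 307--310.

\bibitem{Mu} S.~Murakami, ``Exponential asymptotic stability for scalar linear Volterra equations'', \textit{Differential Integral Equations}, 4 (1991), 519--525.

\bibitem{NS} J.~A.~Nohel and D.~F.~Shea, ``Frequency domain methods for Volterra equations'', \textit{Adv. Math.}, 22 (1976), 278--304.

\bibitem{PW} C.~Pignotti and Y.-Q.~Wang, ``Exponential consensus and flocking in multi-agent systems with infinite fading memory'', arXiv:2609.02454 (2026).

\bibitem{QR} J.~Quirk and R.~Ruppert, ``Qualitative economics and the stability of equilibrium'', \textit{Rev. Econom. Stud.}, 32 (1965), 311--326.

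\bibitem{SS} C.~E.~Shin and Q.~Sun, ``Stability of localized operators'', \textit{J. Funct. Anal.}, 256 (2009), 2417--2439.

\bibitem{Sj} J.~Sj\"ostrand, ``Wiener type algebras of pseudodifferential operators'', \textit{S\'eminaire sur les \'Equations aux D\'eriv\'ees Partielles} 1994--1995, Exp.~IV, \'Ecole Polytechnique, Palaiseau, 1995.

\bibitem{WW} Y.~Wang and Y.~Wei, ``Asymptotic flocking behavior in particle and kinetic systems with biological memory term'', arXiv:2608.01627 (2026).

\end{thebibliography}
\end{document}
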